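# A Single Horn Clause Is Hard to Approximate, Even with Recursion and Invented Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known hardness results for approximating the best function-free Horn clause confine the learner to hypotheses of a simple shape. We prove hardness against Horn programs of any shape and any polynomial size. Let $n$ be the number of predicates, let $0<\delta<1$, and put $g=2^{\log^{1-\delta}n}$. Suppose that one clause has error at most $1/g$. Unless NP has randomized quasi-polynomial algorithms, no efficient learner can find a program with error below $1/2-1/g$. The program may be recursive, may invent predicates, and may negate $\log^{1-\delta}n$ atoms; with $\lceil\log(n+1)\rceil$ negations it could already simulate every Boolean circuit. In particular, a slightly noisy monotone conjunction cannot be weakly learned by monotone circuits. Our second result nearly determines the effect of the number of clauses. For fixed $k$, programs can approximate the error of the best $k$ clauses within $n^k+1$, but not within $g^k/4$.

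## 1 Introduction and motivation

Inductive Logic Programming (ILP) builds Horn clause programs from examples. Real data are seldom described exactly by a few clauses, so one compares the learner's error with the error of the best few clauses. This is robust, or agnostic, learning. Nock and Jappy [23] asked how large the ratio of the two errors must be, and how it depends on the number of clauses. They gave lower bounds for learners that answer within the class they are compared with.

That restriction matters. Finding $k\ge2$ clauses consistent with noise-free data is NP-hard [24]. For fixed $k$, however, the difficulty disappears once the learner may invent predicates (see Theorem 4). Hardness for one shape of hypothesis may therefore mean only that the shape was badly chosen. We ask whether noise is an obstacle for Horn programs as such.

Later work treats a single clause as a Boolean conjunction. Feldman [10] proved a factor $2^{\log^{1-\delta}n}$, under the assumption used here, when the hypothesis is again a conjunction. Given a conjunction with arbitrarily small constant error, it is NP-hard to gain a constant advantage with a CNF of bounded width [19], a halfspace [11], or a function of constantly many halfspaces [14]. None of these classes contains even the polynomial-size programs without auxiliary predicates. On the algorithmic side, a factor close to $n^{1/3}$ is achievable with unrestricted hypotheses [5].

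Two results allow deep hypotheses, but use targets other than conjunctions. Hirahara [16] handles arbitrary programs that are larger than the target by a factor $n^{o(1)}$. Cavalar, de Rezende, Gray and Santhanam [8], the closest earlier work, show that monotone formulas are hard to learn by monotone circuits. They assume the randomized Exponential Time Hypothesis, whose refutation has since been announced (see [22]).

In this paper the target is one clause, which is easily learned in the absence of noise. We show that a vanishing amount of noise prevents an efficient learner from doing noticeably better than a coin toss with any polynomial-size Horn program. The main technical step is a sunflower lemma for a highly dependent random set produced by the reduction. The lemma is derived from the unsolvability of the NP instance.

Section 2 defines the problem. Section 3 treats one clause and Section 4 treats $k$ clauses. Section 5 gives the consequences for learning and the limits of the results.

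## 2 An approximation problem for programs

We use unary predicates $a_1,\dots,a_n$ and a target predicate $q$. As in [23], an example is a ground clause
$$q(l)\leftarrow\bigwedge_{i\notin X}a_i(l),$$
marked positive or negative. We call $X\subseteq[n]$ its *missing set*. The name of the constant $l$ carries no information, and we use the same name throughout.

A *flat clause* has the form $q(Y)\leftarrow\bigwedge_{i\in H}a_i(Y)$. It covers, that is $\theta$-subsumes, the example exactly when $H\cap X=\emptyset$. We write $\mathrm{opt}_k$ for the least error of a set of $k$ flat clauses, repetitions allowed.

**Definition 1.** *A program is a finite stratified set of function-free rules. Recursion and auxiliary predicates of any arity are allowed. It covers an example if $q(l)$ holds in its standard model once the body of the example is added as facts. Ground the program over its own constants and $l$. Its size is the number of atom occurrences in the result, and its number of negations is the number of distinct atoms that occur negated there.*

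Horn programs have no negations. A program without constants has size at most its written length. A program with boundedly many variables per rule has size polynomial in that length.

A *monotone circuit* has binary AND and OR gates and may use constants. Its inputs will be the bits $[i\in X]$, and its size counts all nodes. The treatment of negations below follows Rossman [27].

**Lemma 1.** *A program of size $s$ with $t$ negations is computed by a Boolean circuit of size $O(s^2)$. There are also at most $(t+1)2^t$ monotone circuits of size $O(s^2)$ such that two examples on which they all agree are classified alike by the program.*

*Proof.* A stratum of size $s'$ reaches its fixed point within $s'$ rounds of forward chaining, and a round costs $O(s')$ gates. This gives a circuit with $t$ NOT gates. Exchanging AND with OR, and 0 with 1, gives a circuit that decides rejection from the missing set.

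Replace the outputs of the NOT gates by constants, in all $2^t$ ways. Each time, record the $t+1$ monotone circuits that compute the inputs of these gates and the final output. Suppose all the recorded circuits agree on two examples. By induction in topological order every NOT gate agrees on them, and so does the output. □

Fix constants $0<\delta<1$ and $c\ge2$, with $c$ an integer, and put $g=2^{\log^{1-\delta}n}$. Here $\log$ is to base 2.

**Name:** *Approx*($k$ clauses by programs).
**Instance:** A multiset of positive and negative examples over $n$ predicates.
**Feasible Solutions:** Programs of size at most $n^c$ with at most $\log^{1-\delta}n$ negations.
**Cost Function:** The fraction of misclassified examples, to be compared with $\mathrm{opt}_k$.

Some size bound is necessary, since a large program can memorize the examples. We write BPQP for bounded-error randomized quasi-polynomial time. Besides textbook results, we use the following two.

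**(A)** [1] In time polynomial in $N$ one can list vectors of $\mathbb F_2^{N+1}$, their number a power of two, so that every nonzero linear form equals 1 on a fraction between $0.49$ and $0.51$ of the list.

**(B)** [13, Theorem 13] There is a constant $c_0$ such that the following holds for every finite field $F$ with $|F|\ge c_0d$. Let $f:F^r\to F$, and let $p_{u,u'}$ be univariate polynomials of degree at most $d$ with $\Pr_{u,u',t}[p_{u,u'}(t)\ne f(u+tu')]\le\eta'\le1/10$. Then $f$ differs from some polynomial of total degree at most $d$ on at most a fraction $2\eta'$ of the points.

## 3 Result on a single function-free Horn clause

**Theorem 1.** *If $NP\not\subseteq BPQP$, no randomized quasi-polynomial algorithm distinguishes instances with $\mathrm{opt}_1\le1/g$ from instances on which every feasible solution has error at least $1/2-1/g$.*

We reduce from the NP-complete problem of solving quadratic equations over $\mathbb F_2$. Let $N$ be the length of the system. The *Yes case* means that it is solvable, and the *No case* that it is not. All estimates are for sufficiently large $N$. We first need an intermediate result on hypergraphs.

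**Theorem 2.** *For some $m=\Theta(\log N)$ and $b=m^8$, one can construct in time $e^{O(b)}$ a vertex set $L$ with uniform measure $\mu$, a family $E$ of at least two subsets of $L$, called edges, and a distribution $\nu$ on $E$ with all probabilities at least $e^{-b}$. For explicit numbers $\kappa=\Theta(m^3)$, $\Delta=\Theta(m^3)$ and $\varepsilon=\Theta(m^{-2})$:*

- *in the Yes case, some $B\subseteq L$ has $\mu(B)\le\frac12+\frac{\varepsilon}{2\kappa}$ and $\nu\{\alpha:\alpha\subseteq B\}\ge e^{-\Delta}$;*
- *in the No case, every $B\subseteq L$ satisfies*
$$\nu\{\alpha:\alpha\subseteq B\}+e^{-\kappa}\le \exp\big(-\Delta-8\varepsilon+\kappa(\mu(B)-\tfrac12)\big).\tag{1}$$

The construction follows the plan of Khot's quasi-random PCP [18]; see also [20, 15]. Those reductions take more than quasi-polynomial time. We avoid this because polylogarithmic edges and an inverse polylogarithmic gap suffice for us.

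### 3.1 Proof of Theorem 2

**Step 1: a code.** This step uses the rank argument of [4, 7]. Consider the symmetric binary matrices $M$ indexed by $\{0,\dots,N\}$ that satisfy $M_{ii}=M_{0i}$ and the linearized equations. In those equations $x_ix_j$, $x_i$ and 1 are replaced by $M_{ij}$, $M_{0i}$ and $M_{00}$. Let $\mathcal C$ be the linear code of the words $(u^\top Mu')_{u,u'}$, with $u,u'$ ranging over the list in (A). Index its coordinates by $\{0,1\}^m$, so that $m=\Theta(\log N)$.

**Fact 1.** *In the Yes case, $\mathcal C$ has a nonzero word of relative weight at most $0.27$. In the No case, every nonzero word has relative weight at least $0.36$.*

*Proof.* An admissible matrix of rank one is $xx^\top$ with $x\ne0$ and $x_i=x_0x_i$. Hence $x_0=1$, and such matrices correspond exactly to solutions. Their words have weight between $0.49^2$ and $0.51^2$.

Suppose instead that $M$ has two independent rows. At each $u'$, either none or exactly two of their three nonzero combinations equal 1. So $\Pr[Mu'\ne0]\ge\frac32\cdot0.49$, and the weight is at least $\frac32\cdot0.49^2>0.36$. □

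**Step 2: tests.** Put
$$R=m^3,\qquad d=3m,\qquad \eta=\frac1{1000(m+1)},\qquad \sigma=\frac{\eta}{2(m+2)}.$$
Let $F$ be the field with $2^{100R}$ elements and let $V=F^m\times F^m$. Let $A$ be the binary matrix of a linear projection onto $\mathcal C$, and let $\tilde A(z,y)$ be its multilinear extension. For a map $G=(G_0,\dots,G_m):V\to F^{m+1}$, consider the $m+1$ sum-check identities
$$G_m(z,y)=\tilde A(z,y)\,G_0(y,z),$$
$$G_{i-1}(z,y)=G_i(z,y^{i\leftarrow0})+G_i(z,y^{i\leftarrow1})\qquad(1\le i\le m),$$
where $y^{i\leftarrow x}$ is $y$ with coordinate $i$ set to $x$.

These identities force $G_0(z,y)$ to be a function $\Psi(z)$ of $z$ alone, with $\Psi(z)=\sum_{x\in\{0,1\}^m}\tilde A(z,x)\Psi(x)$. If $\Psi$ vanishes on $\{0,1\}^m$, then $G=0$. The restriction of $\Psi$ to $\{0,1\}^m$ is fixed by $A$, so its coordinates in a binary basis of $F$ are words of $\mathcal C$. In the No case, every nonzero solution of the identities therefore has
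$$\Pr_{x\in\{0,1\}^m}[G_0(x,0)=0]\le0.64.\tag{2}$$

In the Yes case, let $\Psi$ be the multilinear extension of the light word of Fact 1. Put $G_m(z,y)=\tilde A(z,y)\Psi(y)$ and define the other $G_i$ by the sums. Then $G_0(z,y)=\Psi(z)$, because both are multilinear in $z$ and they agree on $\{0,1\}^m$. This *honest* $G$ is a nonzero solution of degree at most $d$, and $G_0(x,0)=0$ for a fraction at least $0.73$ of the Boolean $x$.

A *test* consists of a curve $\gamma:F\to V$ and an $F$-linear space $\mathcal P$ of polynomial maps $F\to F^{m+1}$. Fix distinct $t_1^*,t_2^*,t_3^*\in F$. We use the following kinds of test.

- *Line test.* Take $\gamma(t)=u+tu'$ with $u,u'$ uniform. Let $\mathcal P$ contain all maps of degree at most $d$.
- *One kind for each identity.* Choose $(z,y)$ uniformly. The identity at $(z,y)$ is a homogeneous linear relation among the values of $G$ at three points $u_1,u_2,u_3$, possibly repeated. Choose $\gamma$ uniformly among curves of degree at most 4 with $\gamma(t_i^*)=u_i$. Let $\mathcal P$ contain the maps $p$ of degree at most $4d$ whose values $p(t_i^*)$ satisfy the relation.
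- *Weight test.* Do the same for the relation $G_0(x,0)=0$, with $x$ uniform in $\{0,1\}^m$.

Choose the weight test with probability $\sigma$, and otherwise one of the other $m+2$ kinds uniformly. In each kind, the points $\gamma(t)$ with $t\notin\{t_1^*,t_2^*,t_3^*\}$ are uniform and pairwise independent.

An arbitrary map $\Gamma:V\to F^{m+1}$ *passes* the test if some **nonzero** $p\in\mathcal P$ agrees with $\Gamma\circ\gamma$ on a fraction at least $1-\eta$ of $F$.

**Fact 2.** *In the No case, every $\Gamma$ fails with probability at least $0.35\sigma$.*

*Proof.* We may assume that $\Gamma$ fails with probability at most $\sigma$. Then each kind other than the weight test is failed with probability at most $\eta$. Apply (B) to each coordinate, with $\eta'=2\eta$. This gives a map $G$ of degree at most $d$ that differs from $\Gamma$ on a fraction at most $4(m+1)\eta=0.004$ of $V$.

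Consider an identity test or the weight test. By Markov's inequality, with probability at least $0.99$ the maps $G\circ\gamma$ and $\Gamma\circ\gamma$ agree on at least half of $F$. If $\Gamma$ also passes, its polynomial $p$ agrees with $G\circ\gamma$ at more than $4d$ points, so the two are equal. Then $G\ne0$ and $G$ satisfies the tested relation.

Each identity, which has degree at most $5m$, thus holds for $G$ on a fraction at least $0.99-\eta$ of $V$. By the Schwartz–Zippel lemma it holds everywhere. By (2), the weight test is passed with probability at most $0.65$. □

**Step 3: the hypergraph.** Let $L=V\times F^{m+1}$. To draw an edge, first choose a test. Then choose $(t_1,w_1),\dots,(t_R,w_R)\in F\times F^{m+1}$ uniformly, conditioned on
$$\sum_{i=1}^R\langle w_i,p(t_i)\rangle=0\quad\text{for all }p\in\mathcal P.\tag{3}$$
The edge is $\{(\gamma(t_i),w_i):i\le R\}$. Let $\nu$ be its distribution and $E$ the support. The random choices are described by $O(mR)$ field elements, or $O(m^7)$ bits. This gives the stated bounds on time and on probabilities.

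Put $\kappa=2(R-1)$, $\tau=2^{1-R}$ and $\phi(x)=\tau e^{\kappa(x-1/2)}$. Let $\chi(\cdot)=(-1)^{\mathrm{Tr}(\cdot)}$, where $\mathrm{Tr}:F\to\mathbb F_2$ is the trace.

**Fact 3.** *In the Yes case, some $B$ has $\mu(B)\le\frac12+d/|F|$ and $\nu\{\alpha\subseteq B\}\ge\tau(1-0.135\sigma)$.*

*Proof.* Take $B=\{(u,w):\mathrm{Tr}\langle w,G(u)\rangle=0\}$ for the honest $G$. Since $G$ vanishes on a fraction at most $d/|F|$ of $V$, the bound on $\mu(B)$ holds.

Given the test and the $t_i$, the tuple $(w_i)$ is uniform in a linear space. Containment in $B$ imposes $R$ homogeneous binary linear conditions, so it has probability at least $\tau/2$. If $G\circ\gamma\in\mathcal P$, then (3) makes these conditions dependent, and the probability is at least $\tau$. Finally, $G\circ\gamma\notin\mathcal P$ with probability at most $0.27\sigma$. □

**Fact 4.** *In the No case, every $B$ satisfies $\nu\{\alpha\subseteq B\}+e^{-\kappa}\le(1-0.17\sigma)\,\phi(\mu(B))$.*

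*Proof.* Put $\hat B(u,\omega)=\mathbb E_w[1_B(u,w)\chi(\langle w,\omega\rangle)]$. Parseval's identity gives $\sum_{\omega\ne0}\hat B(u,\omega)^2\le1/4$. So at most one $\omega\ne0$ has $|\hat B(u,\omega)|>0.4$. Let $\Gamma(u)$ be this $\omega$, or 0 if there is none.

Fix a test and put
$$f(p)=\mathbb E_t\,\hat B(\gamma(t),p(t)),\qquad x=f(0),\qquad \lambda=\max_{p\in\mathcal P\setminus\{0\}}|f(p)|\le x.$$
The indicator of (3) is the average of $\prod_i\chi(\langle w_i,p(t_i)\rangle)$ over $p\in\mathcal P$. Hence
$$\Pr[\alpha\subseteq B\mid\text{test}]=\frac{\sum_pf(p)^R}{\sum_p\Pr_t[p(t)=0]^R}\le\sum_p|f(p)|^R.$$

The functions $(t,w)\mapsto\chi(\langle w,p(t)\rangle)$ have unit norm, and their pairwise inner products lie in $[0,4d/|F|]$. Bounding the norm of the Gram matrix shows that any $r$ distinct $p$ satisfy $\sum f(p)^2\le x(1+4dr/|F|)$.

It follows that fewer than $2|F|^{1/2}$ of the $p$ have $|f(p)|\ge|F|^{-1/4}$. Apply the same bound to these together with $p=0$. The nonzero ones then have $\sum f(p)^2\le x(1-x)+8d|F|^{-1/2}$. The remaining nonzero $p$ contribute at most $|\mathcal P||F|^{-R/4}\le1/|F|$ to the sum of $R$-th powers, since $|\mathcal P|=|F|^{O(m^2)}$. Therefore
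$$\Pr[\alpha\subseteq B\mid\text{test}]\le x^R+x(1-x)\lambda^{R-2}+9d|F|^{-1/2}.\tag{4}$$
The first two terms sum to at most $x^{R-1}=\phi(x)(2xe^{1-2x})^{R-1}\le\phi(x)$.

Now suppose that $\Gamma$ fails the test. A nonzero $p\in\mathcal P$ has at most $4d$ zeros. Outside them $|\hat B(\gamma(t),p(t))|$ is at most $1/2$, and it is at most $0.4$ wherever $p$ differs from $\Gamma\circ\gamma$. So $\lambda\le x':=\min(x,\frac12-\frac\eta{20})$. Also $x(1-x)\le x'$. Using $(1-y)e^y\le e^{-y^2/2}$ on $[0,1]$, the second term of (4) is at most
$$(x')^{R-1}\le\phi(x)\,e^{-(R-1)\eta^2/200}=o(1)\,\phi(x).$$
The ratio $x^R/\phi(x)$ is largest at $2x=R/(R-1)$, where it equals $\frac12+o(1)$. On a failed test, the first two terms of (4) thus sum to at most $0.51\phi(x)$.

It remains to average over tests. Pairwise independence gives $\mathbb E|x-\mu(B)|\le|F|^{-1/2}$, and $\phi$ is $4^R$-Lipschitz on $[0,1]$. By Fact 2,
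$$\nu\{\alpha\subseteq B\}\le(1-0.49\cdot0.35\,\sigma)\,\phi(\mu(B))+2^{-40R}.$$
Since $\phi\ge(2e)^{1-R}$ on $[0,1]$, both $2^{-40R}$ and $e^{-\kappa}$ are $o(\sigma)\phi(\mu(B))$. As $0.49\cdot0.35>0.17$, the fact follows. □

Theorem 2 follows with $e^{-\Delta}=\tau(1-0.135\sigma)$ and $\varepsilon=\sigma/250$. □

### 3.2 The examples

Let $D=\max(80,\lceil4/\delta\rceil)$ and put
$$J=2m^D,\qquad T=J^5,\qquad K=2^{T/m^{11}}.$$
We shall use $1/\varepsilon\le\kappa/\varepsilon\le b\le J^{1/10}$ throughout.

Create one predicate for each element of $\Omega=E^T$, and give $\Omega$ the product measure, also written $\nu$. Add predicates that are never missing, so that $n=|\Omega|^2$. Then $2T\le\log n\le3bT$. Since $T^\delta\ge m^{20}$,
$$K\ge g^{10}.\tag{5}$$

The *score* of $\mathbf a=(\alpha_1,\dots,\alpha_T)\in\Omega$ against $\mathbf v\in L^T$ is the number of $i$ with $v_i\in\alpha_i$. Let $\mathcal N(\mathbf v)$ be the set of $\mathbf a$ with score at least $(\frac12+\frac\varepsilon\kappa)T$. Define three random subsets of $\Omega$.

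- $P$ is the union of $\mathcal N(\mathbf v)$ over $J^9$ independent uniform choices of $\mathbf v$.
- $U$ is the union of $I$ independent copies of $P$, with $I$ uniform in $\{0,\dots,K-1\}$.
- $Z$ consists of independent draws from $\nu$. Their number is a fixed integer between $e^{(\Delta+\varepsilon)T}$ and $2e^{(\Delta+\varepsilon)T}$.

A random example is positive or negative with equal probability. A positive example has missing set $U$. A negative example has missing set $U\cup Z$, with $Z$ independent of $U$. An example can be generated in time $e^{O(bT)}$, which is quasi-polynomial in $N$.

Theorem 1 rests on two propositions.

**Proposition 1.** *In the Yes case, some $H\subseteq\Omega$ has $\Pr[H\cap U\ne\emptyset]\le1/K$ and $\Pr[H\cap Z=\emptyset]\le\exp(-e^{\varepsilon T})$.*

*Proof.* Let $H$ consist of the tuples all of whose edges lie in the set $B$ of Theorem 2. Then $\nu(H)\ge e^{-\Delta T}$, which gives the second bound.

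The set $\mathcal N(\mathbf v)$ meets $H$ only if at least $(\frac12+\frac\varepsilon\kappa)T$ entries of $\mathbf v$ lie in $B$. By Hoeffding's inequality this has probability at most $\exp(-\varepsilon^2T/2\kappa^2)\le K^{-3}$. The set $U$ is a union of at most $KJ^9\le K^2$ such sets. □

**Proposition 2.** *In the No case, every monotone circuit $f$ of size at most $e^{J^{5.5}}$ has $\Pr[f(U)\ne f(U\cup Z)]\le2/K$.*

*Proof of Theorem 1 from the propositions.* In the Yes case, the flat clause with body $H$ has error at most $1/(10g)$, by (5).

In the No case, apply Lemma 1 to a feasible program. It yields at most $g^2$ monotone circuits of size $O(n^{2c})\le e^{J^{5.5}}$. The program therefore distinguishes $U$ from $U\cup Z$ with probability at most $2g^2/K\le1/g$. Its error is at least $\frac12-\frac1{2g}$.

The reduction outputs $n^{2c+2}$ independent examples. In the Yes case, Markov's inequality gives $\mathrm{opt}_1\le1/g$ with probability at least $0.9$. By Lemma 1, feasible programs compute at most $\exp(O(n^{2c}\log n))$ functions. In the No case, Hoeffding's inequality and a union bound then show that, with probability at least $0.9$, all of them have sample error at least $\frac12-\frac1g$. A distinguishing algorithm would thus put NP in BPQP. □

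### 3.3 Proof of Proposition 2

Assume the No case. Inequality (1) constrains single sets of vertices, while a circuit can combine many predicates. The next four lemmas close this gap. We write $\mathrm{KL}$ for relative entropy in natural units.

**Lemma 2.** *For every distribution $\pi$ on $E$, there is a coupling of $\alpha\sim\pi$ and $v\sim\mu$ such that*
$$\kappa\big(\Pr[v\in\alpha]-\tfrac12\big)+\mathrm{KL}(\pi\|\nu)\ge\Delta+8\varepsilon.$$

*Proof.* By max-flow min-cut, the best coupling has $\Pr[v\in\alpha]=\mu(B)+\pi\{\alpha\not\subseteq B\}$ for some $B\subseteq L$. Apply the inequality $\mathrm{KL}(\pi\|\nu)\ge\mathbb E_\pi\psi-\ln\mathbb E_\nu e^\psi$ to $\psi=-\kappa\,[\alpha\not\subseteq B]$. With (1), it gives
$$\mathrm{KL}(\pi\|\nu)\ge-\kappa\,\pi\{\alpha\not\subseteq B\}+\Delta+8\varepsilon-\kappa(\mu(B)-\tfrac12).\qquad\square$$

We shall reveal several dependent elements of $\Omega$ one entry at a time. By Lemma 2, each element loses score in proportion to the relative entropy charged to its entries. We therefore need an order that overcharges none of them. The idea of shifting start times comes from generalized time-sharing in information theory [26].

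A *schedule* is a path from $(0,\dots,0)$ to $(T,\dots,T)$ in the grid $\{0,\dots,T\}^j$ that raises one coordinate by 1 at each step. For a function $h$ on the grid, the *charge* of $i$ is the sum of the increments of $h$ over the steps in direction $i$.

**Lemma 3.** *There is a family of at most $(T^2+1)^{j^2}$ schedules with the following property. Suppose that $h(0)=0$, that all increments of $h$ lie in $[-\beta,\beta]$, and that $h(T\cdot1_S)\le\rho|S|$ for every $S\subseteq[j]$. Then some schedule of the family charges every $i$ at most $\rho+2j\beta$.*

*Proof.* Fix offsets $0<o_{i,1}<\dots<o_{i,T}<1$ such that, for each $i\ne i'$, the $T^2$ differences $o_{i',t'}-o_{i,t}$ are distinct. Given $s\in\mathbb R^j$, perform the $t$-th step in direction $i$ at time $s_i+o_{i,t}$. Outside a null set of $s$ there are no ties, and this defines a schedule. The schedule depends only on the position of each $s_i-s_{i'}$ among the corresponding $T^2$ differences. This bounds the size of the family.

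Let $r_i(s)$ be the charge of $i$, and let $\bar r_i(s)$ be its average over a cube centred at $s$. Choose the side of the cube less than 1, and so small that each $s_i-s_{i'}$ meets at most one of its $T^2$ differences within any such cube. Then $\bar r_i$ is continuous. Within a cube, all but at most $j-1$ steps in direction $i$ keep the same predecessors. So $r_i$ varies there by at most $2j\beta$, and it suffices to find $s$ with $\bar r_i(s)\le\rho$ for all $i$.

By Brouwer's theorem, the map
$$s_i\mapsto\min\big(2j,\ \max(0,\ s_i+\rho-\bar r_i(s))\big)$$
has a fixed point $s\in[0,2j]^j$. At this point, $\bar r_i>\rho$ implies $s_i=0$, and $s_i<2j$ implies $\bar r_i\ge\rho$.

Suppose that $\bar r_{i_0}>\rho$. Then $s_{i_0}=0$, so one of the $j$ intervals $(2u,2u+2]$, with $u=0,\dots,j-1$, contains no $s_i$. Let $S=\{i:s_i\le2u\}$. This set contains $i_0$, and so $\sum_{i\in S}\bar r_i>\rho|S|$. Yet throughout the cube, all steps with direction in $S$ precede all other steps. Hence $\sum_{i\in S}r_i=h(T\cdot1_S)\le\rho|S|$ there, a contradiction. □

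From now on let $\rho=(\Delta+3\varepsilon)T$. The *weight* of a set $S\subseteq\Omega$ is $w(S)=\prod_{\mathbf a\in S}e^\rho\nu(\mathbf a)$.

**Lemma 4.** *Let $1\le j\le J$, and let $(\mathbf a^1,\dots,\mathbf a^j)$ be a random element of $\Omega^j$. Suppose that for all $S\subseteq[j]$ and all $(\mathbf u^i)_{i\in S}$,*
$$\Pr[\mathbf a^i=\mathbf u^i\text{ for all }i\in S]\le\prod_{i\in S}e^\rho\nu(\mathbf u^i).$$
*Choose $\mathbf v^1,\dots,\mathbf v^j\in L^T$ independently and uniformly. With probability at least $1/2$, some tuple in the support has $\mathbf a^i\in\mathcal N(\mathbf v^i)$ for all $i$.*

*Proof.* Fix a tuple in the support. For a grid point $x$, consider the first $x_i$ entries of each $\mathbf a^i$. Let $h(x)$ be the natural logarithm of the ratio between the joint probability of these entries and the product of their $\nu$-probabilities. The hypothesis says that $h(T\cdot1_S)\le\rho|S|$.

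An increment of $h$ has the form $\ln(\pi(\alpha)/\nu(\alpha))$, where $\alpha$ is the next entry and $\pi$ is its conditional distribution. It is at most $b$. Over the random tuple, it is below $-\beta$ with probability at most $e^{-\beta}$. Take $\beta=J^{1.1}$. The grid has at most $J(T+1)^J$ edges, so with probability at least $1/2$ all increments lie in $[-\beta,\beta]$.

Call a tuple *good* for a schedule if this holds and all charges are at most $\rho+\varepsilon T$. Since $2J\beta\le\varepsilon T$, Lemma 3 and averaging give one fixed schedule for which the tuple is good with probability at least
$$\tfrac12(T^2+1)^{-J^2}\ge2e^{-J^{2.1}}.$$

Generate the tuple along this schedule, in the manner of Marton's coupling [21]. At each step, let $\pi$ be the distribution of the next entry $\alpha$ given the earlier entries. Draw $\alpha$ together with the corresponding vertex $v$ from the coupling of Lemma 2. The tuple then has its original distribution. Each vertex is uniform given the past, so the vertices are independent and uniform.

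By Lemma 2, the quantity
$$\kappa\big([v\in\alpha]-\tfrac12\big)+\max\Big(\ln\frac{\pi(\alpha)}{\nu(\alpha)},\,-\beta\Big)-\Delta-8\varepsilon$$
has nonnegative mean given the past. It lies in an interval of length at most $2\beta$. By Azuma's inequality, its sum over the $T$ steps in direction $i$ is below $-\varepsilon T$ with probability at most $\exp(-\varepsilon^2T/2\beta^2)\le\exp(-J^{2.6}/2)$.

So with probability at least $e^{-J^{2.1}}$, the tuple is good and none of these $j$ deviations occurs. In that event the score of every $\mathbf a^i$ against $\mathbf v^i$ satisfies
$$\kappa(\text{score}-T/2)\ge(\Delta+8\varepsilon)T-(\rho+\varepsilon T)-\varepsilon T=3\varepsilon T.$$

Let $\Phi(\mathbf v^1,\dots,\mathbf v^j)$ be the maximum, over the support, of the least of the $j$ scores. We have shown that $\Phi\ge T/2+3\varepsilon T/\kappa$ with probability at least $e^{-J^{2.1}}$. Changing one vertex changes $\Phi$ by at most 1, so McDiarmid's inequality gives
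$$\Pr\big[\,|\Phi-\mathbb E\Phi|\ge\varepsilon T/\kappa\,\big]\le2\exp(-2J^{3.8})<e^{-J^{2.1}}.$$
Hence $\mathbb E\Phi\ge T/2+2\varepsilon T/\kappa$. By the same inequality, $\Phi\ge T/2+\varepsilon T/\kappa$ with probability at least $1/2$. □

We can now prove the sunflower lemma for $P$. Passing to a maximal core is the usual spreadness argument [2]. Put $\xi=2^{-J^8}$.

**Lemma 5.** *Let $\mathcal F$ be a family of subsets of $\Omega$, all of one size between 1 and $J$, with total weight greater than 1. Then there is a proper subset $Y$ of a member of $\mathcal F$ such that $P\cup Y$ contains a member of $\mathcal F$ with probability at least $1-\xi$.*

*Proof.* Put $W(Y)=\sum_{Y\subseteq S\in\mathcal F}w(S\setminus Y)$, and take $Y$ maximal under inclusion with $W(Y)>1$. Such a set exists because $W(\emptyset)>1$. It is contained in a member. It is not itself a member, since members have $W=1$.

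Choose a member $S\supseteq Y$ with probability $w(S\setminus Y)/W(Y)$. For nonempty $Y'$ disjoint from $Y$, maximality gives
$$\Pr[Y'\subseteq S]=w(Y')\,\frac{W(Y\cup Y')}{W(Y)}\le w(Y').$$
So the elements of $S\setminus Y$, listed in a fixed order, satisfy the hypothesis of Lemma 4. The $J^9$ tuples defining $P$ supply $J^8$ independent trials of that lemma. □

The next proof is Razborov's approximation method [25], with the probabilistic closure used in [9].

**Lemma 6.** *Every monotone circuit $f$ of size at most $e^{J^{5.5}}$ has $\Pr[f(Z)=1]\le\Pr[f(P)=1]+1/K$.*

*Proof.* A *minterm* of a monotone function is a minimal accepted set. Call a monotone function $\psi$ *closed* if it accepts every $Y$ with $|Y|\le J$ and $\Pr[\psi(P\cup Y)=1]\ge1-\xi$. By Lemma 5, the minterms of size $i$ of a closed function have total weight at most 1, for $1\le i\le J$.

The set $Z$ is formed by at most $e^{\rho-\varepsilon T}$ draws, so $\Pr[S\subseteq Z]\le e^{-\varepsilon T|S|}w(S)$. For a closed function and $1\le i\le J$, we get
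$$\Pr[Z\text{ contains a minterm of size }i]\le e^{-\varepsilon Ti}.\tag{6}$$

We assign to each node of the circuit an approximator whose minterms have size at most $J/2$. At an input or a constant, start from the function itself. At a gate, start from the AND or OR of the two earlier approximators. In both cases the minterms have size at most $J$. Then apply two operations.

*Closing.* While some $Y$ violates closedness, make the function accept $Y$ and all its supersets. One such change alters the value on $P$ with probability at most $\xi$. There are at most $(|\Omega|+1)^J\le e^{J^7}$ changes, and minterms keep size at most $J$.

*Trimming.* Delete the minterms of size greater than $J/2$. By (6), this alters the value on $Z$ with probability at most $e^{-\varepsilon TJ/2}$.

Closing only raises values, and trimming only lowers them. Let $\tilde f$ be the approximator at the output. Summing over the nodes gives
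$$\Pr[\tilde f(P)>f(P)]\le e^{J^{5.5}+J^7}\xi\le e^{-\varepsilon T},$$
$$\Pr[\tilde f(Z)<f(Z)]\le e^{J^{5.5}-\varepsilon TJ/2}\le e^{-\varepsilon T}.$$

If $\tilde f$ is constantly 1, then $\Pr[f(P)=1]\ge1-e^{-\varepsilon T}$. Otherwise (6) gives $\Pr[\tilde f(Z)=1]\le2e^{-\varepsilon T}$, and so $\Pr[f(Z)=1]\le3e^{-\varepsilon T}$. Both cases suffice, since $3e^{-\varepsilon T}\le1/K$. □

*Proof of Proposition 2.* Fix $U$, apply Lemma 6 to the circuit $X\mapsto f(U\cup X)$, and average over $U$. With $P$ a fresh copy, this gives
$$\mathbb Ef(U\cup Z)\le\mathbb Ef(U\cup P)+1/K.$$
Let $f_i$ be the probability that $f$ accepts a union of $i$ independent copies of $P$. Then
$$\mathbb Ef(U\cup P)-\mathbb Ef(U)=\frac1K\sum_{i=0}^{K-1}(f_{i+1}-f_i)\le\frac1K.$$
Since $f(U)\le f(U\cup Z)$ always holds, the two values differ with probability at most $2/K$. □

The proof of Theorem 1 is now complete.

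## 4 Result on $k$ function-free Horn clauses

**Theorem 3.** *Let $k=k(n)$ be computable in polynomial time, with $1\le k\le\log n$. If $NP\not\subseteq BPQP$, no randomized quasi-polynomial algorithm distinguishes instances with $\mathrm{opt}_k\le g^{-k}$ from instances on which every feasible solution has error at least $1/2-1/g$.*

*Proof.* We concatenate example bodies over disjoint copies of the predicates, a construction taken from [23]. Use $k$ copies of $\Omega$, padded as before to $n=|\Omega|^2$ predicates. A positive example misses $U_i$ in copy $i$, and a negative example misses $U_i\cup Z_i$. All the $U_i$ and $Z_i$ are independent.

In the Yes case, take the clause of Proposition 1 in each copy. A positive example is rejected only if all $k$ clauses reject it. By (5), the error is at most
$$K^{-k}+k\exp(-e^{\varepsilon T})\le g^{-k}/10.$$

In the No case, add the sets $Z_i$ one at a time. Each time, apply Proposition 2 with the other copies fixed. A monotone circuit of size at most $e^{J^{5.5}}$ then changes its value with total probability at most $2k/K$. By Lemma 1, a feasible program changes its answer with probability at most $2kg^2/K\le1/g$. Its error is therefore at least $\frac12-\frac1{2g}$.

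Sampling $n^{2c+2}$ examples concludes the proof, as for Theorem 1. □

For fixed $k$ this is close to optimal. The following bound combines the standard expansion into a $k$-CNF [24] with a noise-tolerant elimination rule of the kind studied in [17].

**Theorem 4.** *For fixed $k$, a non-recursive Horn program of size $O(kn^k)$ and error at most $(n^k+1)\,\mathrm{opt}_k$ can be found in polynomial time.*

*Proof.* For each tuple $\mathbf i\in[n]^k$, invent a predicate with the rules $p_{\mathbf i}(Y)\leftarrow a_{i_j}(Y)$ for $j\le k$. Let $\mathrm{miss}(\mathbf i)$ be the fraction of all examples that are positive and do not satisfy $p_{\mathbf i}$. For a threshold $\lambda$, add the rule
$$q(Y)\leftarrow\bigwedge_{\mathrm{miss}(\mathbf i)\le\lambda}p_{\mathbf i}(Y).$$
At most $n^k+1$ programs arise as $\lambda$ varies. Output the best one.

Consider $\lambda=\mathrm{opt}_k$, and let $H_1,\dots,H_k$ be optimal bodies. An example is rejected by these clauses exactly when it fails $p_{\mathbf i}$ for some $\mathbf i\in H_1\times\dots\times H_k$. So all these tuples are retained, and the program covers only examples that the optimal clauses cover. Negative examples thus contribute at most $\mathrm{opt}_k$ to its error. Positive examples contribute at most $n^k\,\mathrm{opt}_k$. □

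## 5 Consequences on learnability

**Corollary 1.** *Assume $NP\not\subseteq BPQP$ and fix $k\ge1$. Consider polynomial-time learners that draw examples from an arbitrary distribution and output programs of polynomial size with at most $\log^{1-\delta}n$ negations. No such learner achieves error at most $1/2-1/g$, with probability $2/3$, whenever $\mathrm{opt}_k\le g^{-k}$. In particular, none guarantees error at most $(g^k/4)\,\mathrm{opt}_k+1/8$.*

*Proof.* Choose $c$ so that the learner's outputs are feasible, and run it on the distribution from the proof of Theorem 3. In the No case its output has error at least $\frac12-\frac1{2g}$. Estimating this error to within $1/(5g)$ on fresh examples decides the quadratic system. □

The size in Theorem 4 does not depend on the sample, so uniform convergence turns that theorem into a learner, with an arbitrarily small additive loss. For fixed $k$, the best factor achievable with Horn programs therefore lies between $\frac14\,2^{k\log^{1-\delta}n}$ and $2^{k\log n}+1$. Exponential growth in the number of clauses, which Nock and Jappy sought for hypotheses in the same class, holds for Horn programs in general. For fixed $k$ it is caused by noise alone, since Theorem 4 gives zero error when $\mathrm{opt}_k=0$.

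Flat clauses belong to the $ij$-determinate and $l$-local classes discussed in [23]. The lower bound thus applies to robust learning of those classes, however the learner arranges its Horn program. It also covers votes of rules with nonnegative weights, and networks of such votes of any depth, because these have polynomial-size monotone circuits [6].

Three limits remain. First, our reduction is randomized and quasi-polynomial, so we do not prove NP-hardness. Second, for one clause our factor is almost polynomial rather than polynomial. Third, negations are limited, so halfspaces with weights of both signs, treated in [11, 14], are not covered.

The exponent in the last limit is close to a natural boundary. With $\lceil\log(n+1)\rceil$ negations, every circuit can be simulated with polynomial overhead [12], and hardness would become representation-independent. Applebaum, Barak and Xiao [3] give evidence that standard reductions from NP-hard problems cannot prove hardness of that kind.

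## References

1. N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, 3, 1992.
2. R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194, 2021.
3. B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.
4. P. Austrin and S. Khot. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory*, 60, 2014.
5. P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.
6. A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters*, 97, 2006.
7. V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *FOCS*, 2025.
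8. B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.
9. B. Cavalar, M. Kumar, and B. Rossman. Monotone circuit lower bounds from robust sunflowers. *Algorithmica*, 84, 2022.
10. V. Feldman. Optimal hardness results for maximizing agreements with monomials. In *CCC*, 2006.
11. V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41, 2012.
12. M. J. Fischer. The complexity of negation-limited networks: a brief survey. In *Automata Theory and Formal Languages*, LNCS 33, 1975.
13. K. Friedl and M. Sudan. Some improvements to total degree tests. In *ISTCS*, 1995. arXiv:1307.3975.
14. S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. In *STOC*, 2021. arXiv:1911.06358.
15. I. M. Hair and A. Sahai. Deterministic hardness of approximation for SVP in all finite $\ell_p$ norms. arXiv:2604.01451, 2026.
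16. S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.
17. M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22, 1993.
18. S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36, 2006.
19. S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.
20. S. Khot and R. Saket. Hardness of bipartite expansion. In *ESA*, 2016.
21. K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.
22. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
23. R. Nock and P. Jappy. Function-free Horn clauses are hard to approximate. In *ILP*, 1998.
24. L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35, 1988.
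25. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR*, 281, 1985.
26. B. Rimoldi. Generalized time-sharing: a low-complexity capacity-achieving multiple-access technique. *IEEE Transactions on Information Theory*, 47, 2001.
27. B. Rossman. Correlation bounds against monotone NC¹. In *CCC*, 2015.
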